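# Connected Components for Infinite Graph Streams: Threshold Aging without Downtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the X-Stream model of Berry, Phillips and Porter, a one-way ring of $P$ processors ingests an unending edge stream, one element per tick. It makes room through bulk deletions, called *aging*. After each aging command, their algorithm refuses connectivity queries until it has reprocessed the surviving edges.

We eliminate this downtime for *threshold aging*. Here each edge arrives with a key, such as a timestamp or an expiry date, and aging deletes the edges whose keys lie below a rising threshold. Suppose that at most $N$ vertices are active at once, that $P\le\sqrt N$, and that hashing takes constant time, as in the original model. Our algorithm answers every query exactly after one trip around the ring, however often aging occurs. It uses constant bandwidth, $O(N/P)$ words per processor, and $O(1+(\log N)/P)$ worst-case time per processor per tick. Logarithmically many processors therefore achieve constant time per tick.

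For $\Theta(\log N)$-bit words, this time is optimal, even among algorithms allowed unlimited memory and bandwidth and $N^{1-\varepsilon}$ ticks of downtime and latency. We also support arbitrary constant-time deletion predicates without downtime, at most one per $N$ ticks, if they are announced $\Theta(N)$ ticks ahead and $N$ also bounds the number of distinct active edges.

## 1 Introduction

A network monitor never sees the end of its input. It cannot pause the stream, and with finite memory it must keep discarding what it has seen. Berry, Phillips and Porter [3] designed X-Stream for this situation. Processors form a one-way ring, and at every tick each does constant work and forwards a constant-size message. Edges are removed in bulk by aging commands, whose basic form is "delete everything older than $\theta$."

Their algorithm, XS-CC, can answer a connectivity query between any two edges. After an aging command, however, it must rebuild its data structures, and it refuses queries until it has finished. With constant bandwidth, this can take time proportional to the number of surviving edges. Their analysis determines a bandwidth that suffices to keep the fraction of such ticks below a target.

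On a single machine, timestamp aging needs no downtime. A maximum spanning forest under timestamps describes connectivity for all thresholds at once [5], and dynamic trees maintain it in $O(\log N)$ time per edge [16]. Three obstacles separate this from an X-Stream algorithm. First, the time per tick must be constant. Second, the forest does not fit in one processor, and following a single pointer can cost a lap of the ring. Third, the edge displaced by an insertion is known only at the end of a lap, when $P$ more elements have already entered. We overcome all three.

**Contributions.** We give an algorithm, XS-RT, for streams with at most $N$ active vertices on a ring of $P\le\sqrt N$ processors. We keep the constant-time hashing assumption of [3], but do not need its assumption of constant-time union-find.

- Threshold aging takes effect immediately and may occur at any tick. No query is refused, and every answer is exact and has latency $P$ (Theorem 3).
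- The bandwidth is constant, and each processor stores $O(N/P)$ words, however many edges are active.
- Each processor spends $O(1+(\log N)/P)$ worst-case time per tick.
- This time is optimal for $\Theta(\log N)$-bit words (Theorem 5). Constant time per tick requires $\Omega(\log N)$ processors, even if one processor could hold the whole graph.
- If $N$ also bounds the number of distinct active edges, one arbitrary constant-time predicate can be applied every $N$ ticks, with advance notice and no downtime (Theorem 4).

The proof has two main ingredients. The first is a simulation that runs a class of layered data structures on a one-way ring with linear space and constant total bandwidth (Theorem 1). The second is a method for obtaining exact answers from a spanning forest that is always one lap out of date (Theorem 2).

## 2 Preliminaries

### 2.1 Modeling the graph through time

One element arrives at each tick $t=0,1,\dots$. It is an edge with a *key*, a command $\mathrm{Age}(\theta)$, or a query $\mathrm{Connected}(u,v)$. Repeated edges are treated as parallel copies.

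**Definition 1.** The *horizon* $h_t$ is the largest threshold $\theta$ received by time $t$. Initially it is the smallest possible key. An edge is *active* at time $t$ if it has arrived and its key is at least $h_t$. The *active graph* $G_t$ consists of the active edges and their endpoints.

A query at time $t$ refers to $G_t$, and every vertex is connected to itself. We assume that $G_t$ always has at most $N$ vertices, where $N\ge4$. The set of active vertices may change without limit.

Taking keys to be arrival times gives the timestamp aging of [3], including sliding windows. Keys need not arrive in order. An analyst can therefore give different lifetimes to different kinds of traffic, or protect a valuable edge with a very large key.

### 2.2 Bottleneck values

In a weighted graph $G$, let $\beta_G(u,v)$ be the maximum, over $u$–$v$ paths, of the smallest weight on the path. It is $+\infty$ if $u=v$ and $-\infty$ if there is no path. Two graphs are *equivalent* if they have the same function $\beta$. This means that, for every $\theta$, their edges of weight at least $\theta$ connect the same pairs. We use three standard facts.

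**(B1)** $\beta(u,z)\ge\min\{\beta(u,v),\beta(v,z)\}$.

**(B2)** Adding an edge $(u,v)$ of weight $w$ changes $\beta(x,y)$ to
$$\max\bigl\{\beta(x,y),\ \min\{\beta(x,u),w,\beta(v,y)\},\ \min\{\beta(x,v),w,\beta(u,y)\}\bigr\}.$$
In particular, adding the same edge to equivalent graphs keeps them equivalent.

**(B3)** A graph with distinct weights is equivalent to its maximum spanning forest (MSF). When an edge $e=(u,v,w)$ is added, its *verdict* $\min\{w,\beta(u,v)\}$, computed before the addition, determines the new MSF:

- If the verdict is $-\infty$, then $e$ joins the forest.
- If it is $w$, then $e$ is rejected.
- Otherwise $e$ replaces the forest edge whose weight equals the verdict.

### 2.3 The elimination array

A small graph can be handled with one systolic cell per vertex, in the tradition of [15, 10]. We use the following version. Its exchange step is the stitching rule that also appears in [7].

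The vertices are $1,\dots,Q$. Cell $a$ is empty or holds one edge $(a,c,w')$ with $c>a$. The stored edges form a forest $J$, in which $c$ is the parent of $a$. A packet $(a,b,w)$ is marked as an insertion or a query, and it visits the cells in increasing order.

If $a=b$, the packet is finished, with result $w$. Otherwise assume $a<b$. Cell $a$ acts as follows.

- If the cell is empty, the packet finishes with result $-\infty$. An insertion leaves $(a,b,w)$ in the cell.
- If the cell holds $(a,c,w')$, the packet continues as $(b,c,\min\{w,w'\})$. An insertion with $w>w'$ also replaces the stored edge by $(a,b,w)$.

**Lemma 1.** *The result of a packet $(a,b,w)$ is $\min\{w,\beta_J(a,b)\}$, where $J$ is the forest left by the preceding packets. That forest is equivalent to the graph of all preceding insertions.*

*Proof.* If $a<b$, then $a$ is not an ancestor of $b$. Any path from $a$ to $b$ therefore starts with the edge in cell $a$ and then uses only later cells. The first claim follows by induction along the packet's route.

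For an insertion, consider the stored edges together with the packet's edge. A step replaces $(a,b,w)$ and $(a,c,w')$ by the heavier of the two and $(b,c,\min\{w,w'\})$. At every threshold, the two pairs of edges connect the same vertices. In the end, the packet's edge is stored or is a loop. ∎

## 3 X-Stream model

Processors $p_0,\dots,p_{P-1}$ form a one-way ring. *Bundle $t$* is formed at the head $p_0$ at tick $t$ and is processed by $p_i$ at tick $t+i$. The head forms it from stream element $t$ and from whatever the tail left in bundle $t-P$. Answers in bundle $t$ reach the user at tick $t+P$.

We measure the bundle size $k$ and the memory $s$ of a processor in words. We write $\tau$ for the worst-case time a processor spends in one tick. The model of [3] asks for constant $k$ and $\tau$.

Words have $\Omega(\log N)$ bits. As in [3], vertex names and keys fit in $O(1)$ words, and operations on a local dictionary take constant time and linear space. XS-RT only copies and compares keys, and it makes no random choices outside the dictionaries.

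Throughout, $\sigma=\lceil N/P\rceil$. The assumption $P\le\sqrt N$ gives $P\le\sigma$, which corresponds to the assumption $P\ll s$ in [3].

### 3.1 Lines of cells

We describe algorithms in terms of virtual processors called *cells*.

**Definition 2.** A *line* is a sequence of cells. Each spends $O(1)$ time on each bundle and passes $O(1)$ words to the next. While processing bundle $t$, the last cell may send $O(1)$ words to the first cell for use in bundle $t+P$. A line is *admissible* if it has $O(P+\log N)$ cells, each with $O(\sigma)$ words, and $O(N)$ words in total.

A constant number of admissible lines can be concatenated into one, with each using its own fields of the bundle.

**Lemma 2.** *The ring simulates an admissible line with $k=O(1)$, $s=O(N/P)$ and $\tau=O(1+(\log N)/P)$.*

*Proof.* Put $\tau_0=1+(\log N)/P$. Give a cell with $x$ words the load $x/\sigma+1/\tau_0$. Each load is $O(1)$ and the total is $O(P)$. Cutting the line greedily gives at most $P$ intervals, each of load $O(1)$. An interval has $O(\sigma)$ words and $O(\tau_0)$ cells. Assign the intervals to the processors in order. ∎

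### 3.2 Distributed data structures

**Definition 3.** A *stage of width $n$* owns an initially empty table of at most $n$ entries. It processes a sequence of packets deterministically, each in $O(1)$ time:

1. From the packet alone, it computes $O(1)$ table addresses.
2. It reads the entries, if any, at those addresses.
3. From the packet and those entries, it computes an output packet and new contents, possibly empty, for the same addresses.

Addresses, entries and packets occupy $O(1)$ words. In a *chain*, each stage's output is the next stage's input. A chain is *tapered* if its $j$th stage has width $n_j$ with $1\le n_j\le CN\lambda^j$, for constants $C$ and $\lambda<1$.

A wide stage must be spread over many processors, and the new value of an upstream entry may depend on a downstream one. Sending every write around the ring would cost bandwidth proportional to the number of wide stages. Instead, we let entries drift downstream. Occasionally we send an old copy of the table around the ring, slowly, and bring it up to date by recomputation.

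**Theorem 1.** *A tapered chain receiving one packet per bundle can be simulated by an admissible line. Each packet's final output appears in the bundle in which the packet entered.*

*Proof.* There are $O(\log N)$ stages, with total width $O(N)$. Each stage with $n_j\le\sigma$ becomes one cell. Now fix a stage with $n=n_j>\sigma\ge P$.

*Replicas.* A *replica* stores the table in a run of consecutive cells. One cell is the *writer*, and all cells after it are empty. As a packet travels to the writer, it removes the entries at its addresses and carries them along. The writer performs step 3, stores the resulting entries and emits the output. After executing $\sigma$ packets, it passes its role to the next cell.

Cells handle packets in order, and information moves only downstream. The outcome is therefore the same as if each packet had finished before the next began. Each cell uses $O(\sigma)$ words, and $q$ cells can execute $q\sigma$ packets.

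Each cell also keeps a linked list of its entries. A passing bundle can thus *drain* one entry from the first nonempty cell. It can also *load* a given entry at the writer, which counts as one packet.

*Reserved bundles.* Let $j$ have $\ell$ binary digits. Reserve bundle $t$ for stage $j$ if the bits of $t$, read from the least significant end, begin with $\ell-1$ zeros followed by the digits of $j$, leading digit first. These patterns form a prefix-free code, so no bundle is reserved twice. Stage $j$ owns one residue class modulo $m_j=2^{2\ell-1}\le2j^2$.

*Periods.* Put $H=m_jn+P$ and divide the bundles into periods of length $2H$. The stage has three pairs of replicas. Upstream of them is an array of $2H$ packets, spread over cells, which records the inputs of the current period.

At the start of a period, both replicas of the first pair hold the correct table, and the second pair is empty. The period proceeds as follows.

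1. One replica of the first pair executes the incoming packets and supplies the stage's outputs.
2. The other is drained, one entry per reserved bundle. Each entry travels around the ring and is loaded into both replicas of the second pair. This finishes within the first $m_jn+P=H$ bundles.
3. In bundle $H+i$ of the period, for $0\le i<H$, the second pair executes recorded packets $2i$ and $2i+1$ and discards the outputs. These packets are available because $2i+1\le H+i$.
4. The third pair is erased. Since $H>\sigma$, this takes $O(1)$ time per cell per bundle.

At the end, the second pair holds the correct table and the third is empty. The pairs then rotate roles.

*Cost.* Between erasures, a replica executes at most $n+4H$ packets. The stage therefore needs $O(H)=O(j^2n_j)$ words in $O(H/\sigma)$ cells. Since $\sum_j j^2\lambda^j$ converges, all wide stages together use $O(N)$ words and $O(P)$ cells.

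Outside a stage's own cells, its only extra traffic consists of drained entries. Over all stages, bundle $t$ carries at most two of these: one drained in bundle $t$ and one drained in bundle $t-P$. ∎

## 4 Normal mode

We first handle $O(N)$ insertions and bottleneck queries, without aging.

### 4.1 A pipelined forest

We maintain a weighted forest $F$, initially empty, under three calls.

- $\mathrm{Link}(e)$ adds an edge between two trees. The edge has a unique serial number.
- $\mathrm{Cut}(e)$ removes the edge with a given serial number.
- $\mathrm{Probe}(v,g,a)$ creates a new *terminal* $a$ of *generation* $g$ at the vertex $v_a=v$. It returns an earlier terminal $y$ of generation $g$ that maximizes $\beta_F(v,v_y)$, together with that value. It returns nothing if the tree of $v$ contains no such terminal.

We require that generations of the same parity occur in nondecreasing order. Our implementation is a form of Frederickson's topology trees [8, 9]. We give the details because every level must be updated by stages with constant-size packets.

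**Reducing degrees.** Create a *node* for each endpoint of each Link, and a node labeled $(g,a)$ for each Probe. Name each node after the call that creates it. Join the nodes of each vertex in a path, in order of creation, by edges of weight $+\infty$. Each edge of $F$ joins its own two nodes.

The result is a forest $F_0$ with $O(N)$ nodes and maximum degree three. The bottleneck value of two nodes equals that of their vertices. Each call becomes $O(1)$ *elementary operations*: insert an edge, delete an edge, query a node, or label a node. A Probe queries its node before labeling it. Nodes not yet created are regarded as isolated and unlabeled.

**The hierarchy.** An edge is *eligible* if the degrees of its ends sum to at most four.

**Invariant 1.** *For each $i$, $M_i$ is a maximal matching among the eligible edges of $F_i$, and $F_{i+1}$ is obtained by contracting $M_i$.*

Every $F_i$ has maximum degree three. Its nodes, called *clusters*, are connected sets of nodes of $F_0$.

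**Lemma 3.** *Let $A$ be a set of clusters of $F_i$, of which $a_0$ are isolated. Suppose $b$ edges leave $A$, none of them in $M_i$. Then $M_i$ has at least $(|A|-a_0-7b)/14$ edges inside $A$.*

*Proof.* Let $a_d$ count the clusters of degree $d$ in $A$. The edges inside $A$ form a forest, so
$$a_1+2a_2+3a_3-b\le2(a_1+a_2+a_3).$$
Hence $a_3\le a_1+b$.

Call a cluster *good* if it meets an eligible edge, and let $A$ have $\gamma$ good clusters. Leaves are good, so $a_1\le\gamma$. A degree-two cluster that is not good has two neighbors of degree three. There are at most $(3a_3+b)/2$ such clusters in $A$. Therefore
$$|A|-a_0\le\gamma+a_3+(3a_3+b)/2\le\tfrac72\gamma+3b.$$

Let $\mu$ count the matching edges inside $A$. By maximality, every good cluster is matched or adjacent to a matched cluster. A matched pair has at most two other neighbors, and at most $b$ clusters of $A$ have a neighbor outside $A$. Thus $\gamma\le4\mu+b$, which gives $|A|-a_0\le14\mu+7b$. ∎

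Apply the lemma to the set of all non-isolated clusters. Their number at level $i$ is then $O(N(13/14)^i)$. Fix the first level $L=O(\log N)$ at which this bound is below one. The clusters of $F_L$ are whole trees.

**Updates.** An elementary operation is described at level $i$ by a *patch* $(R,R')$. It replaces the old clusters $R$ by the new clusters $R'$. Both sets cover the same set $X_i$ of nodes, which contains the one or two nodes named by the operation. All other clusters are unchanged. At level zero, $X_0$ consists of just the named nodes.

We repair the matching in two steps.

1. Remove every matching edge with an end in $R$. Let $Y$ be the set of clusters outside the patch that lose a partner.
2. In the new forest, greedily match eligible edges that have both ends unmatched and at least one end in $R'\cup Y$.

This restores maximality. Any eligible edge still having two unmatched ends would avoid $R'\cup Y$. It would then have been eligible, with two unmatched ends, before the operation.

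Let $Z$ be the set of clusters outside the patch that lose or gain a partner. No old matching edge leaves $R\cup Z$, and no new one leaves $R'\cup Z$. Contracting the respective matchings in these two sets gives the patch at level $i+1$.

**Lemma 4.** *At every level, $|R|\le200$ and $|R'|\le200$.*

*Proof.* Let $F^-$ be $F_0$ without the edge being inserted or deleted, if there is one. For each named node, call the intersection of $X_i$ with that node's tree in $F^-$ a *side*. We show by induction that $X_i$ is the union of its sides, that each side is connected, and that at most three edges of $F^-$ leave each side. This holds for $i=0$.

Add the clusters of $Z$ one at a time, starting with those adjacent to $X_i$. Each is adjacent to a side when added. Adding a cluster of degree $d$ changes the number of edges leaving that side by $d-2$. Only degree three needs attention.

Suppose $y\in Z$ has degree three. Let $x$ be its old partner if $y\in Y$, and its new partner otherwise. Then $x$ is a leaf in the corresponding version of $F_i$. It cannot belong to $Y$, because the only edge of a leaf in $Y$ goes into $X_i$. Hence $x\subseteq X_i$.

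The side touched by the edge $xy$ is connected and avoids $y$, so it lies inside $x$. Every edge of $F^-$ leaving this side also leaves $X_i$, and hence leaves $x$. Thus $xy$ is the only such edge. It follows that $y$ is the only degree-three cluster added to this side, and the count rises from one to at most two. This completes the induction.

At most six edges therefore leave each $X_i$, and so $|Z|\le12$. Apply Lemma 3 to $A=R\cup Z$ in the old forest, with $b\le6$ and $a_0\le2$. The number of old clusters in the next patch is at most
$$|A|-\frac{|A|-44}{14}\le\frac{13|R|+200}{14}.$$
This is at most $200$ whenever $|R|\le200$. The same argument applies to $R'$ in the new forest. ∎

**Lemma 5.** *A tapered chain can execute any legal sequence of $O(N)$ calls, with a constant number of calls in each packet.*

*Proof.* A *dart* of a cluster is an edge of $F_0$ leaving it, together with the end inside the cluster. That end is a *port*. The cluster's *record* contains:

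- its darts, with their end nodes and weights;
- the bottleneck value between each two ports;
- for each port $z$ and each parity, the best label of that parity in the cluster, with its bottleneck value from $z$.

Labels are compared first by generation and then by bottleneck value. A record has constant size.

Suppose two clusters are joined by an edge of weight $w$ between ports $z_1$ and $z_2$. For $z$ in the first cluster and $y$ in the second,
$$\beta(z,y)=\min\{\beta(z,z_1),w,\beta(z_2,y)\}.$$
The record of their union can therefore be computed in constant time.

The first stage maps each vertex to its newest node and translates calls into elementary operations. The second stores each node's edges and label, and emits the level-zero patch with its records. Each level $i<L$ then has three stages.

The first two stages of a level each hold a table that maps a dart of $F_i$ to its cluster's record. Each applies the patch to its table. It then looks up the opposite of every dart of $R'$ and of every cluster fetched so far. The incoming packet determines all these addresses. After both stages, the packet contains the record of every cluster within distance two of $R'$.

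The third stage stores $M_i$, addressed by edge. Its addresses are all edges mentioned in the packet's records. Both ends of any edge considered by the repair have records in the packet, so the stage knows their degrees and whether they are matched. It repairs $M_i$ and emits the next patch with its records.

Packets have constant size by Lemma 4. The three tables store nothing for isolated clusters, so their widths are $O(N(13/14)^i)$. The chain is therefore tapered.

To query a node $x$, send the patch that replaces $x$ by itself. In the packet's records, treat $x$ as an extra port of the cluster containing it. At level $L$, that record gives the best label of the required parity in the whole tree. This label answers the Probe if its generation is $g$. Otherwise there is nothing to return.

Finally, the addresses of an operation depend only on its own part of the packet. A stage can thus read the addresses of several operations together and execute those operations in order. ∎

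### 4.2 Edge processing specification

Give each inserted edge a serial number. Its weight is the pair (key, serial number), ordered lexicographically. Weights are then distinct and identify their edges.

The line consists of a control cell, the chain of Lemma 5, and two elimination arrays, one for each parity of generation. An edge obtains its verdict on its first lap. It is *committed* to $F$ on its second lap. The arrays account for the edges that are between these two events.

Generation $g\ge0$ is *open* in bundles $(g-1)P\le t<(g+1)P$. It is *in charge* in bundles $gP\le t<(g+1)P$. Two generations are open at any time. The vertices of a generation's array are its terminals. Array entries carry their generation, and entries from older generations count as empty.

To *show* an edge or query with endpoints $u,v$ to generation $g$:

1. Call $\mathrm{Probe}(u,g,a)$ with the next unused terminal number $a$. If it returns terminal $y$ and value $\omega$, insert $(a,y,\omega)$ into the array.
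2. Do the same for $v$, with the next number $b$.
3. For an edge of weight $w$, insert $(a,b,w)$ into the array. For a query, send the query packet $(a,b,+\infty)$.

Bundle $t$ executes the following steps in order.

> **Commit.** For each edge that entered in bundle $t-P$, in its original order, show the edge to both open generations. Then apply its verdict to $F$ as in (B3), using at most one Cut followed by at most one Link.
>
> **Ingest.** For each new edge or query, in order, show it to both open generations. Its verdict or answer is the result of step 3 in the generation in charge. Send each new edge and its verdict around the ring.

The control cell can list all these calls when it forms the bundle. Probe results are needed only by the arrays, which lie downstream.

### 4.3 Normal mode correctness

For an open generation $g$, let $J_g$ be the forest in its array and let $I_g$ be the set of edges shown to it so far. Both ends of every edge in $I_g$ carry terminals of generation $g$.

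**Invariant 2.** *For all terminals $a,b$ of an open generation $g$,*
$$\beta_{J_g}(a,b)=\beta_{F\cup I_g}(v_a,v_b).$$

**Theorem 2.** *An admissible line can process $O(N)$ edge insertions and bottleneck queries, with any fixed number of them per bundle. Each verdict or answer is exact for the graph of all preceding insertions and appears in the bundle in which the operation entered.*

*Proof.* There are $O(1)$ calls per bundle and $O(N)$ in total. Each generation has $O(P)$ terminals, so each array needs $O(P)$ constant-size cells. The line is admissible by Lemma 5 and Theorem 1.

We prove correctness by induction over the steps. Assume that all earlier verdicts are correct. Then every Link is legal, and after each commit $F$ is the MSF of the committed edges. Invariant 2 is vacuous when a generation opens. We check the three events that can affect it, using Lemma 1 for the array. Write $K=F\cup I_g$.

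*A terminal is created at $v$.* Consider a path in $K$ from $v$ to the vertex of an old terminal. Until it first reaches such a vertex, it uses only edges of $F$. If the Probe returns nothing, there is no such path. The new terminal is then correctly isolated in the array.

Otherwise the Probe returns $y$ and $\omega$. We claim that every old terminal $z$ satisfies
$$\beta_K(v,v_z)=\min\{\omega,\beta_K(v_y,v_z)\}.\tag{1}$$
The left side is at least the right by (B1). For the converse, put $x=\beta_K(v,v_z)$ and assume $x>-\infty$. The initial part of an optimal path reaches an old terminal's vertex within $F$, so $\omega\ge x$. Then (B1) gives $\beta_K(v_y,v_z)\ge\min\{\omega,x\}=x$. This proves (1).

Attaching the new terminal to $y$ with weight $\omega$ produces exactly the values in (1) and leaves the old values unchanged.

*An edge is added to $I_g$.* Its ends carry terminals. By (B2), the values between terminals change in the same way in $K$ and in the array.

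*An edge $e$ is committed.* The new forest is equivalent to $F+e$ by (B3). The edge $e$ has just been shown, so it belongs to $I_g$. Hence the new $K$ is equivalent to the old one.

This establishes the invariant. Now consider a new operation in bundle $t$, with generation $g$ in charge. Every edge from a bundle numbered at most $t-P$ has been committed. Every later edge entered while $g$ was open, since $t-P\ge(g-1)P$, and so belongs to $I_g$. Thus $F\cup I_g$ is equivalent to the graph of all preceding insertions. Invariant 2 and Lemma 1 give the correct verdict or answer. ∎

## 5 Aging

### 5.1 Aging process

XS-RT has no separate aging mode. On receiving $\mathrm{Age}(\theta)$, the head updates the horizon, which it copies into every bundle. A connectivity query is answered by comparing the key of the bottleneck value with the horizon.

Space is recovered in the background by global rebuilding [12]. Divide the bundles into *epochs* of length $N$. For each $j\ge0$, instance $j$ of the line in Theorem 2 has three phases.

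1. In epoch $j-1$, it *warms up*. It receives every arriving edge, together with a *seed* that summarizes the earlier edges. Instance zero skips this phase.
2. In epoch $j$, it *serves*. It receives every arriving edge and answers every query.
3. In epoch $j+1$, it is erased, and its remaining messages are discarded.

Only three instances exist at a time.

Downstream of its arrays, each instance has a *ledger* of $2N$ entries, indexed by serial number and spread over $O(P)$ cells. During warm-up, the ledger records each inserted edge and crosses out each rejected or replaced edge. It is then frozen, and it lists the instance's MSF at that moment.

During epoch $j$, the ledger of instance $j$ is read at four entries per bundle. An edge is kept if it is not crossed out and its key is at least the horizon at the start of the epoch. The kept edges travel around the ring and form the seed of instance $j+1$. The transfer finishes within $\lceil N/2\rceil+P\le N$ bundles.

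### 5.2 Aging correctness

**Invariant 3.** *At every time $t$ in epoch $j$ and for every $\theta\ge h_t$, the edges of key at least $\theta$ given to instance $j$ connect the same pairs as all stream edges so far with key at least $\theta$.*

**Theorem 3.** *Suppose at most $N$ vertices are active at any time, $P\le\sqrt N$, and dictionary operations take constant time. Then XS-RT runs indefinitely under threshold aging with*
$$k=O(1),\qquad s=O(N/P),\qquad \tau=O\!\left(1+\frac{\log N}{P}\right).$$
*A query arriving at any tick $t$ is answered at tick $t+P$, exactly for $G_t$. A positive answer also gives the largest threshold that the connection would survive.*

*Proof.* Invariant 3 holds for instance zero, which receives the whole stream so far. Suppose it holds for instance $j$, and let $h$ be the horizon at the start of epoch $j$. By (B3), at every threshold $\theta\ge h$, the seed of instance $j+1$ connects the same pairs as the edges that arrived before epoch $j$. Instance $j+1$ receives all later edges directly, and the horizon never falls. The invariant therefore holds for instance $j+1$.

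A seed is a forest whose edges are all active at one moment, so it has fewer than $N$ edges. An instance thus receives at most $2N$ edges during warm-up, at most $3N$ operations in total, and at most five per bundle. Its ledger is large enough, and Theorem 2 applies. With Invariant 3, this gives the stated answers.

Each cell has $N$ bundles in which to erase $O(\sigma)$ words, so erasure takes constant time per bundle. Serial numbers and counters restart with each instance. The three instances and their ledgers form an admissible line, and Lemma 2 gives the bounds. ∎

### 5.3 General predicates

An arbitrary predicate cannot always take effect immediately. Suppose the active graph is a path on $N$ vertices, and the predicate can be accessed only by evaluating it on edges. Confirming that the ends remain connected takes $N-1$ evaluations, and hence $\Omega(N/(P\tau))$ ticks. Advance notice avoids the interruption.

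A *scheduled aging command* supplies a predicate before an epoch begins. The predicate has a constant-size description and constant evaluation time. It is applied to each distinct edge active at the start of the epoch, with that edge's largest key. If the edge fails, all its copies from before the epoch are deleted when the epoch ends. Threshold aging remains available throughout.

**Theorem 4.** *If $N$ also bounds the number of distinct active edges, the guarantees of Theorem 3 hold with one scheduled aging command per epoch.*

*Proof.* Replace each ledger by a store for $2N$ distinct edges, filled as in the normal mode of [3]. An edge travels until it finds its own copy, which keeps the larger key, or reaches the first cell with room. Nothing is removed during warm-up, so no edge is stored twice.

Freeze the store after warm-up and read it at four entries per bundle. The next seed consists of the stored edges that pass the predicate and whose keys are at least the horizon at the start of the epoch.

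We claim that, after merging copies, the serving instance's edges with key at least the horizon are exactly the active edges. This holds for instance zero. If it holds for instance $j$, the next seed consists precisely of the edges active at the start of epoch $j$ that pass the predicate. Instance $j+1$ also receives all later copies, and it takes over exactly when the scheduled deletion takes effect. This proves the claim.

Each seed has at most $N$ edges, so the resource bounds are unchanged. ∎

## 6 Conditions for aging without downtime

We now show that the time in Theorem 3 cannot be improved. The proof adapts the permutation-grid and information-transfer argument of Pătraşcu and Demaine [13], including their use of separators for Boolean queries. Their theorem allows arbitrary deletions. We need deletions in arrival order, and we must allow for downtime and latency.

**Theorem 5.** *Fix $\varepsilon>0$, and let words have $\Theta(\log N)$ bits. Consider an always-correct algorithm for timestamp aging with at most $N$ active vertices. Suppose it refuses queries for at most $D\le N^{1-\varepsilon}$ ticks after each aging command and answers every other query within $D$ ticks. Then $P\tau=\Omega(\log N)$, whatever its memory and bandwidth.*

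*Proof.* Fix any random choices. View the processors' states and the bundles in transit as one memory whose addresses and contents have $O(\log N)$ bits. A dictionary operation accesses a location named by the dictionary and the key. Each tick makes $O(P\tau)$ accesses.

*The stream.* Put $q=\max\{D,\lceil\sqrt N\rceil\}$. Let $m$ be the largest power of two with $(m+1)q\le N$, so that $\log m=\Omega(\log N)$. Arrange vertices in columns $0,\dots,m$ of $q$ vertices each. *Layer $j$* is a perfect matching between columns $j$ and $j+1$.

There are $2m$ rounds. Round $r$ concerns layer $j(r)$, obtained by reversing the $\log_2m$ bits of $r\bmod m$. The round has five steps.

1. Age out the edges inserted in round $r-m$. These are the oldest edges, and they form layer $j(r)$.
2. Insert an independent, uniformly random matching as layer $j(r)$.
3. Send $D$ filler queries of the form $\mathrm{Connected}(v,v)$.
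4. For each vertex in column $0$, query it against the unique vertex in column $j(r)+1$ to which it is connected.
5. Send $D$ more fillers.

In the first $m$ rounds, steps 1 and 4 are replaced by fillers. All queries in step 4 are accepted and answered within their round. Each round makes at most $\kappa q$ accesses, where $\kappa=O(P\tau)$. We may assume $\kappa\le\delta\log N$ for a sufficiently small constant $\delta$, since otherwise we are done.

*Two adjacent intervals.* Build a complete binary tree over the last $m$ rounds. Fix an internal node whose children cover intervals $A$ and $B$, in that order, of $\ell$ rounds each. Condition on all matchings inserted outside $A$. The matchings of $A$ have entropy
$$\ell\log_2(q!)=\Omega(\ell q\log N).\tag{2}$$

By bit reversal, the layers of $A\cup B$ alternate in sorted order, starting with a layer of $A$. The queries for the $i$th layer of $B$ in this order specify a product of permutations. That product involves the first $i$ matchings of $A$ in this order, and otherwise only known matchings. Solving successively for $i=1,\dots,\ell$, we see that the queries of $B$ determine all matchings of $A$.

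Let $U_A$ and $U_B$ be the sets of locations accessed in the two intervals. We encode the matchings of $A$ by:

- the list of locations in $U_A\cap U_B$, with their contents at the end of $A$;
- a *separator*, namely a set that contains $U_B\setminus U_A$ and avoids $U_A\setminus U_B$.

Put $z=2\kappa q\ell$. There are $N^{O(z)}$ pairs of disjoint sets of locations with total size at most $z$. A uniformly random set separates a given pair with probability at least $2^{-z}$. By a union bound, some fixed family of $O(2^zz\log N)$ sets contains a separator for every pair. The encoding therefore has length
$$O\bigl((|U_A\cap U_B|+1)\log N+\kappa q\ell\bigr).\tag{3}$$

*Decoding.* The decoder knows the memory at the start of $A$. It simulates $B$ for every possible choice of the second endpoints of the queries in step 4. On the first access to a location, it proceeds as follows.

- If the location is listed, it uses the listed contents.
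- If the location is unlisted and in the separator, it uses the contents from the start of $A$.
- Otherwise it abandons this choice.

An unlisted location in the separator lies outside $U_A$. Hence every simulation that is not abandoned is a faithful execution on a legal stream. The true choice is never abandoned, and it is the only choice for which every answer in step 4 is positive. The decoder thus recovers the queries of $B$, and from them the matchings of $A$.

*Summing.* Comparing (2) and (3), with $\delta$ small enough, gives
$$\mathbb E\,|U_A\cap U_B|=\Omega(\ell q).$$
Each level of the tree contributes $\Omega(mq)$ to the sum of these expectations.

Charge a location in $U_A\cap U_B$ to its first access in $B$. The preceding access to that location lies in $A$. The tree node is therefore the lowest common ancestor of the two accesses' rounds, so no access is charged twice. It follows that $\kappa qm=\Omega(mq\log m)$, and hence $P\tau=\Omega(\log N)$. ∎

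Theorems 3 and 5 together give our central result.

**Theorem 6.** *Assume $\Theta(\log N)$-bit words, constant-time dictionaries, at most $N$ active vertices, and $P\le\sqrt N$. The optimal worst-case time per tick for connectivity under threshold aging, with no downtime and latency $P$, is*
$$\Theta\!\left(1+\frac{\log N}{P}\right).$$
*It is attained with constant bandwidth and $O(N/P)$ words per processor.*

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 5 with $D=P$ and $\varepsilon=1/2$, and note that $\tau\ge1$. ∎

## 7 Related work

X-Stream was introduced in [2] and developed in [3]. XS-CC unrolls the passes of the W-Stream connectivity algorithm [6] across the ring. It applies an arbitrary predicate immediately and pays for this with downtime. XS-RT applies thresholds immediately and other predicates with notice, and it is always available.

Crouch, McGregor and Stubbs [5] reduced sliding-window connectivity to maintaining a most-recent spanning forest. Dynamic trees [16] implement this in logarithmic worst-case time. Zhang, Bonifati and Özsu [17] and Ding, Gu and Sun [7] develop practical sequential structures for the same task. For arbitrary single-edge deletions, polylogarithmic worst-case sequential update time is known [11]. These algorithms assume random access to the entire structure.

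The closest parallel result is due to Anderson, Blelloch and Tangwongsan [1]. On a shared-memory machine, they insert $\ell$ edges into an $n$-vertex spanning forest with $O(\ell\log(1+n/\ell))$ expected work and $O(\log^2n)$ span with high probability. They apply this to sliding windows. Their compressed path trees summarize the forest on the endpoints of a batch, and our terminals serve the same purpose. Our summary is built online while the forest changes, so no query waits for a batch.

Systolic arrays for connectivity and spanning trees go back to Savage [15] and Huang [10]. They use a number of cells linear in the number of vertices. We use such an array only for the $O(P)$ recent terminals. Assigning the levels of a search tree to a pipeline of processors is also classical [4]. The replicas in Theorem 1 borrow from log-structured storage [14] and global rebuilding [12]. The additional point there is that all the wide levels can share one constant-bandwidth return path.

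## 8 Conclusion and Future work

Threshold aging in X-Stream needs no query downtime, even at constant bandwidth. Under the assumptions of Theorem 6, the resource that matters is the number of processors: $\Theta(\log N)$ are necessary and sufficient for constant time per tick.

Our results are asymptotic. The constants are large, and we have not implemented XS-RT. It stores a constant number of copies of its data, whereas XS-CC keeps one copy of each edge in normal mode. We have also not treated the queries with long outputs discussed in [3].

Two questions remain. Can component sizes be reported within the same bounds immediately after aging? Can unannounced single-edge deletions in general graphs be handled with constant bandwidth and constant time per tick on polylogarithmically many processors?

## References

1. D. Anderson, G. E. Blelloch, K. Tangwongsan. Work-efficient batch-incremental minimum spanning trees with applications to the sliding window model. *SPAA*, 2020. arXiv:2002.05710.
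2. J. Berry, M. Oster, C. Phillips, S. Plimpton, T. Shead. Maintaining connected components for infinite graph streams. *BigMine*, 2013.
3. J. Berry, C. Phillips, A. Porter. Connected components for infinite graph streams: theory and practice. arXiv:2112.00098, 2021.
4. M. J. Carey, C. D. Thompson. An efficient implementation of search trees on $\lceil\lg N+1\rceil$ processors. *IEEE Transactions on Computers* C-33, 1984.
5. M. Crouch, A. McGregor, D. Stubbs. Dynamic graphs in the sliding-window model. *ESA*, 2013.
6. C. Demetrescu, I. Finocchi, A. Ribichini. Trading off space for passes in graph streaming problems. *ACM Transactions on Algorithms* 6, 2009.
7. X. Ding, Y. Gu, Y. Sun. New algorithms for incremental minimum spanning trees and temporal graph applications. arXiv:2504.04619, 2025.
8. G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing* 14, 1985.
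9. G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM Journal on Computing* 26, 1997.
10. S.-T. Huang. A fully pipelined minimum-cost spanning tree constructor. *Journal of Parallel and Distributed Computing* 9, 1990.
11. S. Meierhans, M. Probst Gutenberg, Y.-C. Yeh. Dynamic connectivity, minimum spanning tree, and 2-edge connectivity with polylogarithmic worst-case update time. arXiv:2610.00491, 2026.
12. M. H. Overmars. *The Design of Dynamic Data Structures*. LNCS 156, Springer, 1983.
13. M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing* 35, 2006.
14. M. Rosenblum, J. K. Ousterhout. The design and implementation of a log-structured file system. *ACM Transactions on Computer Systems* 10, 1992.
15. C. Savage. A systolic data structure chip for connectivity problems. In *VLSI Systems and Computations*, Springer, 1981.
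16. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26, 1983.
17. C. Zhang, A. Bonifati, M. T. Özsu. Low-latency sliding window connectivity. arXiv:2410.00884, 2024.
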